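\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\me}{\textup{e}}
\newcommand{\dd}{\textup{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of the optimality criterion for belief propagation
in stochastic block models with vertex labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stegehuis and Massouli\'e computed the large-degree accuracy of local belief
propagation in the two-community stochastic block model with vertex labels.
They showed that no estimator does better when a scalar function of the
parameters has only one fixed point. We give a short, self-contained proof of
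this theorem, for all community sizes and label distributions. It rests on two
computations. One characteristic function gives the Gaussian limit of the
messages, with its mean and variance, whatever is observed at the boundary.
One likelihood ratio shows that every estimator on the graph can be simulated
on a Galton-Watson tree whose last generation is revealed. We also correct
three slips in the original statement.
\end{abstract}

\section{Introduction}
The edges of a network are rarely the only evidence about its communities.
Vertices usually have attributes as well, and one would like to combine the two
sources by a fast algorithm without losing accuracy. A standard test case is
the sparse stochastic block model (SBM)~\cite{holland} in which each vertex
displays a random label correlated with its community. The natural algorithm
for this model is belief propagation (BP)~\cite{decelle}, stopped after a fixed
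number of rounds.

Mossel and Xu~\cite{mxside} analyzed this algorithm for two communities of
equal size whose labels are noisy copies of the memberships. They bounded the
optimal accuracy between the accuracies of two problems on a tree, one with a
hidden boundary and one with a revealed boundary. For large degrees they
evaluated both by Gaussian density evolution, as in~\cite{montanari,mxdegree}.
Caltagirone, Lelarge and Miolane~\cite{clm} treated unequal communities in
which some memberships are revealed. Stegehuis and Massouli\'e~\cite{sm}
allowed both unequal communities and arbitrary label distributions, and their
theorem is the subject of this paper. Later, Yu and Polyanskiy~\cite{yp} proved
that local BP is optimal at every degree when the model and the label channel
are both symmetric. That result does not cover the asymmetric setting
of~\cite{sm}.

The existing proofs have two laborious parts. On the tree, they estimate the
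conditional means and variances of the messages, simplify these by
change-of-measure identities, and then prove asymptotic normality, in the
Wasserstein metric~\cite{clm,sm} or by a Berry-Esseen
inequality~\cite{mxside,mxdegree}. To pass to the graph, they adapt two results
of Mossel, Neeman and Sly~\cite[Sections 4.1 and 4.2]{mns}. The first couples a
neighborhood to the tree one generation at a time. The second states that the
boundary spins almost screen the neighborhood from the rest of the graph.
In~\cite{sm}, the normal limit in the induction step, both of these results,
and the monotonicity of the limiting recursion are obtained by reference to
earlier proofs.

\paragraph*{Our contribution}
We keep the comparison of two tree problems from~\cite{mxside}, and replace
both laborious parts.
\begin{itemize}
\item On the tree, a single second-order expansion replaces the moment
estimates and the central limit theorem (Lemma~\ref{lem:step}). It holds
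uniformly over what is observed at the children. The first round, the later
rounds and the revealed boundary are therefore one case, and only one of the
two conditional laws has to be followed.
\item On the graph, a single likelihood ratio replaces both the coupling and
the screening result (Lemma~\ref{lem:graph}). We need no bounds on cycles or on
the growth of neighborhoods, and no binomial-Poisson coupling.
\item Beyond elementary properties of expectations, the proof uses only
L\'evy's continuity theorem and the weak law of large numbers.
\end{itemize}

Several ingredients are known from elsewhere. Identity~\eqref{eq:bayes} is
standard in tree reconstruction, see~\cite{bcmr}. The transform in
Lemma~\ref{lem:step} is the Hellinger transform of a Poisson sample, and its
expansion is an instance of Le Cam's local asymptotic normality~\cite{lecam}.
Proving monotonicity by adding data is common in coding theory~\cite{ru}.
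Drawing the tree first and the rest of the graph afterwards is described
in~\cite[Section 5]{mnsbp} in connection with the coupling. Here we compute the
density of such a construction exactly, so that the coupling is not needed, and
use the construction to simulate estimators.

\paragraph*{Notation}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The total variation distance
is $d_{TV}$. Throughout, $Z$ is a standard normal variable independent of
everything else, and $Q(x)=\prob(Z>x)$.

\subsection{Model}
Fix $p\in(0,1)$ and put $\pi_+=p$, $\pi_-=1-p$. The vertices $i\in[n]$ have
independent spins $\sigma_i\in\{+,-\}$ with law $\pi$. Given the spins, all
labels and edges are independent. The label $L_i$ lies in a finite set, and has
law $\mu$ if $\sigma_i=+$ and law $\nu$ if $\sigma_i=-$. An edge has
probability $da/n$, $db/n$ or $dc/n$ according as its endpoints have spins
$++$, $+-$ or $--$. As in~\cite{sm}, the degrees carry no information:
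\[
pa+(1-p)b=pb+(1-p)c=1 .
\]
With $\varepsilon=1-b$, this means that $a=1+\frac{1-p}{p}\varepsilon$ and
$c=1+\frac{p}{1-p}\varepsilon$. We take $|\varepsilon|$ so small that
$a,b,c>0$. It is convenient to standardize the spins. Let
\[
x_+=\sqrt{(1-p)/p},\qquad x_-=-\sqrt{p/(1-p)},\qquad X_i=x_{\sigma_i}.
\]
Then $X_i$ has mean $0$ and variance $1$, and the edge $uv$ has probability
\begin{equation}\label{eq:q}
q_{uv}=\frac dn\,(1+\varepsilon X_uX_v).
\end{equation}

An estimator $T$ computes guesses $T_i\in\{+,-\}$ from the graph and the
labels. Its success probability is
\begin{equation}\label{eq:psucc}
P_{succ}(T)=\frac1n\sum_{i=1}^n\Big(\prob(T_i=+\mid\sigma_i=+)
+\prob(T_i=-\mid\sigma_i=-)-1\Big).
\end{equation}
We call the $i$th summand the \emph{advantage} of the guess $T_i$, and write
$T^{opt}$ for an estimator that maximizes~\eqref{eq:psucc}.

\subsection{Labeled Galton-Watson trees}
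The root of the tree has a spin with law $\pi$. Each vertex has an ordered list
of Poisson$(d)$ children. Independently, each child of a vertex with spin $s$
has spin $s'$ with probability $\pi_{s'}(1+\varepsilon x_sx_{s'})$. Labels are
drawn from the spins as in the graph. Let $\mathcal T_t$ consist of generations
$0,\dots,t$, with their spins and labels. We consider two partial views of it:
\begin{itemize}
\item $Y_t$ is $\mathcal T_t$ with all spins erased;
\item $\tilde Y_t$ is $\mathcal T_t$ with all spins erased except those of
generation $t$.
\end{itemize}
Thus $Y_0$ is the label of the root, and $\tilde Y_0$ is its label together
with its spin.

\subsection{Local belief propagation}
Algorithm~\ref{alg:bp} uses the quantities
\[
w=\log\frac{p}{1-p},\qquad h(\ell)=\log\frac{\mu(\ell)}{\nu(\ell)},\qquad
f(x)=\log\frac{a\me^x+b}{b\me^x+c},
\]
and $\mathcal N_i$ is the set of neighbors of $i$. A label may reveal the spin,
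in which case $h(\ell)=\pm\infty$. The bounded function $f$ is extended to
$\pm\infty$ by continuity.

\begin{algorithm}[ht]
For all adjacent $i,j$, set $R^0_{i\to j}=h(L_i)+w$.\\
For $r=1,\dots,t-1$ and all adjacent $i,j$, set
$R^r_{i\to j}=h(L_i)+w+\sum_{v\in\mathcal N_i\setminus\{j\}}
f(R^{r-1}_{v\to i})$.\\
For all $i$, set $R^t_i=h(L_i)+w+\sum_{v\in\mathcal N_i}f(R^{t-1}_{v\to i})$.\\
Guess $+$ at $i$ if $R_i^t\ge w$, and guess $-$ otherwise.
\caption{The estimator $T^t_{BP}$.}
\label{alg:bp}
\end{algorithm}

\section{Performance of local belief propagation}
We fix $p,\mu,\nu$ and $\lambda>0$, and impose $d\varepsilon^2=\lambda$, where
$\varepsilon$ may have either sign. First $n$ and then $d$ tends to infinity.
Let $U_+$ and $U_-$ be distributed as $h(L)$ with $L\sim\mu$ and $L\sim\nu$
respectively. For $\alpha\ge0$ define
\begin{align}
G(\alpha)&=\frac{\lambda}{p^2}\,\expec\left[
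\frac{1}{1-p+p\me^{U_-+\sqrt\alpha Z-\alpha/2}}-1\right],\label{eq:G}\\
S(\alpha)&=\expec\left[Q\Big(\frac{-U_+-\alpha/2}{\sqrt\alpha}\Big)\right]
+\expec\left[Q\Big(\frac{U_--\alpha/2}{\sqrt\alpha}\Big)\right]-1,\label{eq:S}
\end{align}
where $S(0)$ is read as $d_{TV}(\mu,\nu)$. Put $\kappa=\lambda/(p(1-p))$, and
iterate $G$ from two starting points:
\[
\alpha_0=0,\quad \alpha_{t+1}=G(\alpha_t),\qquad\qquad
\tilde\alpha_1=\kappa,\quad \tilde\alpha_{t+1}=G(\tilde\alpha_t).
\]

\begin{theorem}[Stegehuis and Massouli\'e]\label{thm:main}
For every $t\ge1$,
\begin{equation}\label{eq:mainbp}
\lim_{d\to\infty}\lim_{n\to\infty}P_{succ}(T^t_{BP})=S(\alpha_t).
\end{equation}
The sequences $\alpha_t$ and $\tilde\alpha_t$ converge to the smallest fixed
point $\alpha_\infty$ and the largest fixed point $\tilde\alpha_\infty$ of $G$,
and
\begin{equation}\label{eq:mainopt}
S(\alpha_\infty)\le\liminf_{d\to\infty}\liminf_{n\to\infty}P_{succ}(T^{opt})
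\le\limsup_{d\to\infty}\limsup_{n\to\infty}P_{succ}(T^{opt})
\le S(\tilde\alpha_\infty).
\end{equation}
In particular, if $G$ has a unique fixed point, then all four terms
in~\eqref{eq:mainopt} equal $\lim_{t\to\infty}S(\alpha_t)$, so that
Algorithm~\ref{alg:bp} is asymptotically optimal.
\end{theorem}

This is \cite[Theorem 1]{sm}, together with the bounds~\eqref{eq:mainopt} that
are implicit in its proof. We have corrected three slips in the arXiv version
of that statement. None of the corrections restricts the parameters, and the
last two are void when $p=1/2$.

\paragraph{Signs}
The theorem in~\cite{sm} has $U_+$ and $-U_-$ where~\eqref{eq:S} has $-U_+$ and
$U_-$. If the labels reveal every spin, that formula equals $-1$, while the
success probability is $1$. The signs in~\eqref{eq:S} agree
with~\cite[Lemma 4]{sm} and with the proof given there.

\paragraph{Initial messages}
The algorithm displayed in~\cite{sm} starts from $h(L_i)$, whereas its analysis
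starts from $h(L_i)+w$. We follow the analysis. If $w\ne0$ and $h$ is finite,
omitting $w$ gives $R^1_i$ a drift of order $\sqrt d$ in the same direction for
both spins, and~\eqref{eq:mainbp} fails.

\paragraph{Threshold}
The algorithm in~\cite{sm} compares $R^t_i$ with $0$. Formula~\eqref{eq:S}
belongs to the threshold $w$, which is the optimal one for the
criterion~\eqref{eq:psucc}; see also~\cite[Section II]{clm}. Our proof covers
the threshold $0$ as well, and we give the outcome at the end of
Section~\ref{sec:proof}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first express $G$ and $S$ as two measures of the information in an
observation. We then follow these measures up the tree, and finally pass to the
graph.

Let $\sigma$ be a spin with law $\pi$, and let $X=x_\sigma$. An
\emph{observation} is a random variable $Y$ defined jointly with $\sigma$.
Write $P$ for its law, $P_s$ for its law given $\sigma=s$, and $\expec_-$ for
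expectation given $\sigma=-$. Its posterior mean and log-likelihood ratio are
\[
m=\expec[X\mid Y],\qquad
\Lambda=\log\frac{\dd P_+}{\dd P_-}\in[-\infty,\infty].
\]
Note that $\expec[m]=0$ and $x_-\le m\le x_+$. Since
$\ind{\sigma=s}=\pi_s(1+x_sX)$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\frac{\dd P_s}{\dd P}=1+x_sm .
\end{equation}
Let $A(Y)=\kappa\,\expec[m^2]$, which lies in $[0,\kappa]$. Let $D(Y)$ be the
largest advantage of a guess of $\sigma$ computed from $Y$ and independent
randomness.

\begin{lemma}\label{lem:AD}
The advantage $D(Y)$ is attained by guessing $+$ exactly when $\Lambda\ge0$,
and
\begin{equation}\label{eq:AD}
A(Y)=\frac{\lambda}{p^2}\,\expec_-\left[\frac1{1-p+p\me^\Lambda}-1\right],
\qquad D(Y)=\expec_-\big[(1-\me^\Lambda)^+\big].
\end{equation}
\end{lemma}
\begin{proof}
Because $P=pP_++(1-p)P_-$, we have $1/(1-p+p\me^\Lambda)=\dd P_-/\dd P$.
By~\eqref{eq:bayes}, the first expectation is therefore
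\[
\expec_-[x_-m]=\expec[(1+x_-m)\,x_-m]=\tfrac{p}{1-p}\,\expec[m^2].
\]
A guess that answers $-$ with probability $\phi(Y)$ has advantage
$\int\phi\,\dd(P_--P_+)$. This is largest for $\phi=\ind{\Lambda<0}$, which
gives the second formula.
\end{proof}

Both integrands in~\eqref{eq:AD} are bounded and continuous on
$[-\infty,\infty]$. Hence weak convergence of $\Lambda$ given $\sigma=-$ is all
that we will need. The limiting observation is $V_\alpha=(L,W_\alpha)$, where
$L$ is a label drawn from $\sigma$, and $W_\alpha=\pm\alpha/2+\sqrt\alpha Z$
when $\sigma=\pm$.

\begin{lemma}\label{lem:gauss}
We have $A(V_\alpha)=G(\alpha)$ and $D(V_\alpha)=S(\alpha)$, and both functions
are continuous on $[0,\infty)$. The sequence $\alpha_t$ increases to the
smallest fixed point of $G$, and $\tilde\alpha_t$ decreases to the largest.
\end{lemma}
\begin{proof}
The log-likelihood ratio of $V_\alpha$ is $h(L)+W_\alpha$. So the first formula
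in~\eqref{eq:AD} becomes~\eqref{eq:G}, and the optimal guess has
advantage~\eqref{eq:S}. Continuity follows from~\eqref{eq:AD} by bounded
convergence.

Append to $V_\alpha$ a copy $W'_\beta$ of $W_\beta$ with independent noise. The
log-likelihood ratio becomes $h(L)+W_\alpha+W'_\beta$, so the value of $A$
becomes $G(\alpha+\beta)$. By Jensen's inequality, extra data cannot decrease
$\expec[m^2]$. Thus $G$ is nondecreasing, with values in $[0,\kappa]$. Its
iterates from $0$ therefore increase and stay below every fixed point, and its
iterates from $\kappa$ decrease and stay above every fixed point. Both limits
are fixed points by continuity.
\end{proof}

We now add one generation to the tree. Given an observation $Y$ with countably
many values, define an observation of the root spin by
\[
Y'=(L,Y^{(1)},\dots,Y^{(N)}).
\]
Here $L$ is the label of the root, $N$ is its number of children, and $Y^{(j)}$
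is drawn independently from $P_{s'}$ when child $j$ has spin $s'$. By the
branching property, $Y_{t+1}=(Y_t)'$ and $\tilde Y_{t+1}=(\tilde Y_t)'$ in law,
jointly with the root spin.

\begin{lemma}\label{lem:step}
The log-likelihood ratio of $Y'$ is
\begin{equation}\label{eq:rec}
\Lambda'=h(L)+\Gamma,\qquad
\Gamma=\sum_{j=1}^N f\big(w+\Lambda(Y^{(j)})\big).
\end{equation}
Let $Y$ depend on $d$ in any way such that $A(Y)\to\alpha$ as $d\to\infty$.
Then $A(Y')\to G(\alpha)$ and $D(Y')\to S(\alpha)$.
\end{lemma}
\begin{proof}
Put $\eta_s=\varepsilon x_sm$. Given that the root has spin $s$, the $Y^{(j)}$
form an i.i.d.\ sample of Poisson$(d)$ size, independent of $L$, from the law
\[
\sum_{s'}\pi_{s'}(1+\varepsilon x_sx_{s'})P_{s'}=(1+\eta_s)P .
\]
This law is $paP_++(1-p)bP_-$ for $s=+$, and $pbP_++(1-p)cP_-$ for $s=-$. Each
child thus multiplies the likelihood ratio by
$(1+\eta_+)/(1+\eta_-)=\me^{f(w+\Lambda)}$, which proves~\eqref{eq:rec}.

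Fix an imaginary number $z$. The characteristic function of the compound
Poisson variable $\Gamma$ is
\[
\expec_-[\me^{z\Gamma}]
=\exp\Big(d\,\expec\big[(1+\eta_+)^z(1+\eta_-)^{1-z}-1\big]\Big),
\]
where the expectation on the right is under $P$. Since $m$ is bounded, Taylor's
formula gives
\[
(1+\eta_+)^z(1+\eta_-)^{1-z}-1
=z\eta_++(1-z)\eta_-+\frac{z^2-z}{2}(\eta_+-\eta_-)^2+O(|\varepsilon|^3),
\]
with a constant that depends only on $z$ and $p$. The linear terms have mean
zero. Moreover $(x_+-x_-)^2=1/(p(1-p))$ and $d\varepsilon^2=\lambda$, so that
$d\,\expec[(\eta_+-\eta_-)^2]=A(Y)$. Hence
\begin{equation}\label{eq:cf}
\expec_-[\me^{z\Gamma}]=\exp\Big(\frac{z^2-z}{2}A(Y)+O(|\varepsilon|)\Big)
\longrightarrow\me^{(z^2-z)\alpha/2}=\expec_-[\me^{zW_\alpha}].
\end{equation}
By L\'evy's continuity theorem, given $\sigma=-$, the variable $\Gamma$
converges in law to $W_\alpha$. It is conditionally independent of $L$, so
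$\Lambda'$ converges in law to $h(L)+W_\alpha$. Now apply~\eqref{eq:AD} and
Lemma~\ref{lem:gauss}.
\end{proof}

The observation $Y_0$ is a label, so $A(Y_0)=G(0)=\alpha_1$. The observation
$\tilde Y_0$ has $m=X$, so $A(\tilde Y_0)=\kappa=\tilde\alpha_1$. By induction,
Lemma~\ref{lem:step} gives $A(Y_{t-1})\to\alpha_t$ and
$A(\tilde Y_{t-1})\to\tilde\alpha_t$ for every $t\ge1$, and then
\begin{equation}\label{eq:tree}
\lim_{d\to\infty}D(Y_t)=S(\alpha_t),\qquad
\lim_{d\to\infty}D(\tilde Y_t)=S(\tilde\alpha_t).
\end{equation}

It remains to pass to the graph, which we do by building a graph around the
tree. Fix $d$, $t\ge1$ and $i\in[n]$. Let $k$ be the number of vertices of
$\mathcal T_t$, let $I$ be the set of those in generations $0,\dots,t-1$, and
let $N_u$ be the number of children of $u\in I$. The \emph{completion} of
$\mathcal T_t$ is the graph on $[n]$, with spins and labels, that is obtained
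as follows.
\begin{enumerate}
\item Number the vertices of the tree by distinct elements of $[n]$, so that
the root gets $i$ and each list of children is increasing. Choose uniformly
among the $(n-1)\cdots(n-k+1)/\prod_{u\in I}N_u!$ such numberings.
\item Give the other $n-k$ vertices independent spins and labels as in the SBM.
\item Keep the edges of the tree, and join each pair $u,v\notin I$
independently with probability $q_{uv}$.
\end{enumerate}
If $k>n$, the completion is a failure symbol, which has probability zero in the
SBM. The key feature of these steps is that \emph{none of them looks at the
spins in $I$}.

\begin{lemma}\label{lem:graph}
Let $\prob_n$ be the joint law of the graph, spins and labels in the SBM, and
let $\prob_n^*$ be the law of the completion. Then
$\delta_n=d_{TV}(\prob_n,\prob_n^*)$ does not depend on $i$, and tends to $0$
as $n\to\infty$.
\end{lemma}
\begin{proof}
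Let $\omega$ be a possible completion other than the failure symbol. Only tree
edges meet $I$, so exploring $\omega$ from $i$ for $t$ steps recovers both the
tree $\tau$ and its numbering. Let $\rho_v$ equal $p\mu(L_v)$ if $\sigma_v=+$,
and $(1-p)\nu(L_v)$ if $\sigma_v=-$. The tree has $\sum_{u\in I}N_u=k-1$ edges,
so by~\eqref{eq:q},
\[
\prob(\mathcal T_t=\tau)
=\prod_{u\in I}\frac{\me^{-d}d^{N_u}}{N_u!}\prod_{v\in\tau}\rho_v
\prod_{uv\in E(\tau)}(1+\varepsilon X_uX_v)
=\frac{\me^{-d|I|}\,n^{k-1}}{\prod_{u\in I}N_u!}
\prod_{v\in\tau}\rho_v\prod_{uv\in E(\tau)}q_{uv}.
\]
To obtain $\prob_n^*(\omega)$, divide by the number of numberings and multiply
by the probabilities of steps 2 and 3. Those probabilities are also factors of
$\prob_n(\omega)$, as are $\prod_{v\in\tau}\rho_v$ and
$\prod_{uv\in E(\tau)}q_{uv}$. The remaining factors of $\prob_n(\omega)$ come
from the set $F$ of nonadjacent pairs that meet $I$. Therefore
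\begin{equation}\label{eq:ratio}
\frac{\prob_n(\omega)}{\prob_n^*(\omega)}
=\me^{d|I|}\prod_{j=1}^{k-1}\Big(1-\frac jn\Big)\prod_{uv\in F}(1-q_{uv}).
\end{equation}
Under $\prob_n^*$, the law of this ratio does not depend on $i$.

Condition on $\mathcal T_t=\tau$ and let $n\to\infty$. The set $F$ consists of
all pairs with $u\in I$ and $v\notin\tau$, and at most $k^2$ others. Since
$\log(1-q_{uv})=-q_{uv}+O(n^{-2})$, the logarithm of~\eqref{eq:ratio} equals
\[
-d\varepsilon\Big(\sum_{u\in I}X_u\Big)\Big(\frac1n\sum_{v\notin\tau}X_v\Big)
+O(1/n),
\]
where the constant may depend on $\tau$. The $X_v$ drawn in step 2 are i.i.d.\
with mean zero, so this tends to $0$ in probability. The tree $\mathcal T_t$ is
almost surely finite, and its law does not depend on $n$. Hence the ratio tends
to $1$ in $\prob_n^*$-probability without the conditioning too. By bounded
convergence,
\[
\delta_n=\int\Big(1-\frac{\prob_n(\omega)}{\prob_n^*(\omega)}\Big)^+
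\dd\prob_n^*(\omega)\longrightarrow0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $T$ be any estimator. Running $T_i$ on the completion gives a guess of the
root spin of the tree; on failure we guess $+$. By Lemma~\ref{lem:graph}, the
advantage of this guess differs from that of $T_i$ in the SBM by $O(\delta_n)$,
with a constant that depends only on $p$.

The edges and labels of the completion are generated from $\tilde Y_t$ and
independent randomness. The guess therefore has advantage at most
$D(\tilde Y_t)$. Averaging over $i$ gives
$P_{succ}(T^{opt})\le D(\tilde Y_t)+O(\delta_n)$.

Now take $T=T^t_{BP}$. In the completion, the vertices of $I$ have no neighbors
other than their tree neighbors. The messages sent towards the root thus
follow~\eqref{eq:rec}, and $R^t_i-w$ is the log-likelihood ratio of $Y_t$. By
Lemma~\ref{lem:AD}, $P_{succ}(T^t_{BP})=D(Y_t)+O(\delta_n)$. Altogether,
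\[
D(Y_t)=\lim_{n\to\infty}P_{succ}(T^t_{BP})
\le\liminf_{n\to\infty}P_{succ}(T^{opt})
\le\limsup_{n\to\infty}P_{succ}(T^{opt})\le D(\tilde Y_t).
\]
Letting $d\to\infty$ and using~\eqref{eq:tree} proves~\eqref{eq:mainbp}. Then
letting $t\to\infty$ and using Lemma~\ref{lem:gauss} proves~\eqref{eq:mainopt}
and the remaining claims.
\end{proof}

\paragraph*{The threshold $0$}
Suppose that the algorithm guesses $+$ when $R_i^t\ge0$. Its advantage on the
tree is then $\expec_-[(1-\me^\Lambda)\ind{\Lambda<-w}]$. The integrand is
bounded and has at most one jump. If $\mu\ne\nu$, then
$\alpha_t\ge A(Y_0)>0$, so the limit law of $\Lambda$ has no atom at the jump.
Hence~\eqref{eq:mainbp} holds with $U_\pm+w$ in place of $U_\pm$
in~\eqref{eq:S}.

This threshold is the right one for a different criterion. Given any
observation, guessing $+$ when $w+\Lambda\ge0$ maximizes the probability of a
correct guess, and the maximum is $p+(1-p)\expec_-[(1-\me^{w+\Lambda})^+]$.
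This integrand is bounded and continuous, so the quantity can replace $D$
throughout the proof. Thus, when $G$ has a unique fixed point, the threshold
$0$ is asymptotically optimal for the expected fraction of correctly classified
vertices.

\section{Conclusion}
We have derived the theorem of Stegehuis and Massouli\'e from two formulas.
By~\eqref{eq:cf}, at large degree a subtree affects its parent only through the
second moment of its posterior mean. By~\eqref{eq:ratio}, the graph outside a
neighborhood can be simulated from the boundary spins. Both computations are
short because the standardized spins have mean zero. This removes the linear
terms from the first, and the influence of the missing edges from the second.

The argument uses the order of limits in the theorem. The couplings
in~\cite{mns,mxside} also allow the depth or the degree to grow with $n$, which
we have not pursued. When $G$ has several fixed points, the
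bounds~\eqref{eq:mainopt} still hold, but the argument does not locate the
optimal success probability between them.

\end{document}
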